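\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\s}{\sigma}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{How Many Edges Must Be Relocated to Make a Nearly Ramanujan Graph Ramanujan?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a $d$-regular bipartite graph with second singular value $2\sqrt{d-1}+o(1)$ can be made Ramanujan by relocating a small fraction of its edges. There are three results. First, every bipartite graph that respects the degree bounds and has a small weighted count of cycles, and in particular every such forest, can be completed to a Ramanujan bigraph, with multiple edges allowed. Second, every nearly Ramanujan graph can be made Ramanujan while keeping $1+\sqrt{d-1}-O(d^{-1/2})$ of the $d$ edges at an average vertex. Third, for every $d\ge3$ there are nearly Ramanujan graphs of large girth in which at most $1+\sqrt{d-1}+o(1)$ can be kept. Thus the Ramanujan property is unstable in every degree, and its instability is determined exactly when $d-1$ is a square.
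\end{abstract}

\section{Introduction}\label{sec:intro}

The spectral gap of a large $d$-regular graph is essentially optimal when its nontrivial eigenvalues are at most $2\sqrt{d-1}$ in magnitude. Graphs that meet this bound, the Ramanujan graphs, have been obtained from number theory \cite{LPS,Mor}, from interlacing families \cite{MSS1,MSS4,HPS,GM}, and from random matrix theory \cite{HMY}. Graphs that meet it up to $o(1)$ are much easier to come by. They include almost all regular graphs \cite{Fri} and explicit families in every degree \cite{MOP}, and they can be made to contain various planted subgraphs \cite{AGS,MM}.

Burnwal, Sinha and Vidyasagar \cite{BSV} studied the effect of \emph{relocating} edges in a Ramanujan bigraph. Their theorem applies when the second singular value lies below the Ramanujan bound, and the number of edges that may be moved at a vertex is proportional to the margin. It is natural to ask what happens when the margin has the wrong sign. If a graph misses the bound by $o(1)$, can it be repaired by relocating an $o(1)$ fraction of its edges? If not, how much of it can be kept? We have not found these questions in the literature.

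The article has three aims.
\begin{enumerate}
\item {\bf [Ramanujan bigraphs with prescribed edges]} In \cite{BSV} certain edges are prohibited. Here we need the opposite constraint, that certain edges be present. We give a sufficient condition for a graph to be a spanning subgraph of a Ramanujan bigraph, balanced or not. It holds for every forest that respects the degree bounds.

\item {\bf [Repair of nearly Ramanujan graphs]} We show that a nearly Ramanujan bipartite graph can always be made Ramanujan while keeping a fraction
\[
\frac1d\left(\sqrt{d-1}+\frac{\sqrt{d-1}}{\lceil\sqrt{d-1}\,\rceil}\right)-o(1)
\]
of its edges. As in \cite{MSS4}, the Ramanujan graph may have multiple edges.

\item {\bf [Nearly Ramanujan graphs far from all Ramanujan graphs]} For each $d\ge3$ we construct simple, nearly Ramanujan bipartite graphs that share at most a fraction $(1+\sqrt{d-1})/d+o(1)$ of their edges with any $d$-regular Ramanujan graph. For $d=101$, removing an excess of $o(1)$ can thus require moving $90$ of every $101$ edges, and this many always suffice.
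\end{enumerate}

The number $1+\sqrt{d-1}$ is familiar from Kahale's bound \cite{Kah} on the average degree of \emph{small} subgraphs of a nearly Ramanujan graph. Here it governs spanning subgraphs. The earlier result closest to ours is that of Ab\'ert, Glasner and Vir\'ag \cite{AGV}, that Ramanujan graphs have few short cycles. It applies equally to nearly Ramanujan sequences, so by itself it does not separate the two classes.

\subsection{Organization of paper}

Section \ref{sec:review} collects definitions and known results. Prescribed edges are treated in Section \ref{sec:pres}. Section \ref{sec:repair} states the main theorem, which covers every value of the second singular value, and proves its lower bound. The upper bound is proved in Section \ref{sec:far}, and Section \ref{sec:conc} lists what remains open.

\section{Review of Ramanujan Bigraphs and Interlacing Families}\label{sec:review}

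Graphs may have multiple edges unless they are called simple. A bipartite graph on $\V=\V_r\cup\V_c$ is \textbf{$(d_r,d_c)$-biregular} if the vertices of $\V_r$ (rows) have degree $d_r$ and those of $\V_c$ (columns) have degree $d_c$. We write $\s_2$ for the second largest singular value of the biadjacency matrix. For $d$-regular bipartite graphs, $n$ denotes the number of vertices on each side, so there are $dn$ edges. Asymptotic statements refer to $n\to\infty$ with $d\ge3$ fixed.

\begin{definition}
A biregular graph is a \textbf{Ramanujan bigraph} if
\[
\s_2\le\mu:=\sqrt{d_r-1}+\sqrt{d_c-1}.
\]
A sequence of $d$-regular bipartite graphs is \textbf{nearly Ramanujan} if $\s_2\le2\sqrt{d-1}+o(1)$. A sequence of graphs has \textbf{few short cycles} if, for each fixed $\ell$, the number of cycles of length $\ell$ is $o(|\V|)$.
\end{definition}

\begin{theorem}\label{thm:agv}
(See \cite{AGV}.) Suppose that, in a growing sequence of connected $d$-regular graphs, all eigenvalues other than $\pm d$ have magnitude at most $2\sqrt{d-1}+o(1)$. Then the sequence has few short cycles.
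\end{theorem}

We often work in the edge space. Consider a biregular graph with edge set $\E$ and adjacency matrix $A$. Let $\xi_v\in\R^{\E}$ be the normalized indicator vector of the edges at $v$, and put $P_r=\sum_{v\in\V_r}\xi_v\xi_v^\top$ and $P_c=\sum_{v\in\V_c}\xi_v\xi_v^\top$. The Gram matrix of the $\xi_v$ is $I+A/\sqrt{d_rd_c}$, so
\begin{equation}\label{eq:edge}
\det(yI-P_r-P_c)=y^{|\E|-|\V|}\det\Big((y-1)I-\frac{A}{\sqrt{d_rd_c}}\Big).
\end{equation}
In particular, the second eigenvalue of $P_r+P_c$ is $1+\s_2/\sqrt{d_rd_c}$. The identity also holds for signed graphs, if the signs are placed in the vectors $\xi_v$ with $v\in\V_c$.

We write $\chi(A)$ for the characteristic polynomial and $\lambda_k$ for the $k$-th largest root. Call a random orthogonal matrix \textbf{reflective} if it is a product of independent factors, each equal either to $I$ or to a fixed reflection in a hyperplane. A uniform permutation of a set of coordinates is reflective \cite[Lemma 3.5]{MSS4}. Hence so is a uniform signed permutation of any orthonormal set.

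\begin{theorem}\label{thm:int}
(See \cite[Theorem 2.1, Lemmas 3.7 and 3.8]{MSS4}.) Let $A_0,\dots,A_m$ be symmetric, let $O_1,\dots,O_m$ be independent and reflective, and let $f=\Ex\,\chi(A_0+\sum_iO_iA_iO_i^\top)$.
\begin{enumerate}
\item[(a)] The polynomial $f$ is real-rooted.
\item[(b)] For any $i$ and $k$, one can condition on a value of $O_i$ without increasing $\lambda_k$. Hence some outcome has $k$-th eigenvalue at most $\lambda_k(f)$.
\item[(c)] If $\tilde f$ is obtained by adding $uu^\top-vv^\top$ to $A_0$, then $\lambda_2(\tilde f)\le\lambda_1(f)$.
\end{enumerate}
\end{theorem}

In \cite{MSS4} the reflections are transpositions. The general case follows, because every reflection is orthogonally conjugate to a transposition, and the ``determinant-like'' polynomials of that paper remain so when an argument is conjugated by an orthogonal matrix.

The next lemma is the quadrature principle of \cite{MSS4}, with the proof of \cite{HPS}.

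\begin{lemma}\label{lem:quad}
Let $U$ be a subspace, and let $O$ be a uniform signed permutation of an orthonormal basis of $U$, extended by the identity on $U^\perp$. Then $\Ex\det(A+OA'O^\top)$ does not depend on the basis. If $U$ consists of the zero-sum vectors supported on a set of coordinates, then a uniform permutation of those coordinates gives the same expectation.
\end{lemma}

\begin{proof}
By the Laplace and Cauchy--Binet expansions, the determinant is a linear combination of products of two minors of $O|_U$. These minors are matrix coefficients of the exterior powers $\bigwedge^jU$. For each of the groups in question, the exterior powers are absolutely irreducible and pairwise inequivalent. The expectations of the products are therefore fixed by Schur orthogonality.
\end{proof}

\section{Construction of Ramanujan Bigraphs with ``Prescribed'' Edges}\label{sec:pres}

\begin{theorem}\label{thm:pres}
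Suppose that $d_r,d_c\ge2$ are not both $2$, and that $d_r|\V_r|=d_c|\V_c|$. Let $F$ be a simple bipartite graph on $\V_r\cup\V_c$ with row degrees at most $d_r$ and column degrees at most $d_c$. If
\begin{equation}\label{eq:cyc}
\sum_{C\text{ a cycle of }F}\big((d_r-1)(d_c-1)\big)^{-|C|/4}\le\frac1{10},
\end{equation}
then $F$ is contained in a $(d_r,d_c)$-biregular Ramanujan bigraph on $\V_r\cup\V_c$.
\end{theorem}

\begin{corollary}
Every forest on $\V_r\cup\V_c$ that respects the bipartition and the degree bounds can be completed to a Ramanujan bigraph.
\end{corollary}

The case in which $F$ has no edges is known \cite{MSS4,HPS,GM}. We first give the added edges random signs, as in \cite{MSS1}. We then remove all of the signs at the cost of one eigenvalue.

\begin{lemma}\label{lem:sign}
Let $\Gamma$ be any $(d_r,d_c)$-biregular graph containing $F$. Let $A$ be its adjacency matrix, with independent uniform signs on the edges outside $F$. Then $\Ex\det(xI-A)>0$ for all $x\ge\mu$.
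\end{lemma}

\begin{proof}
Put $s=\sqrt{d_r-1}$ and $t=\sqrt{d_c-1}$, and let $m(\cdot)$ be the matching polynomial evaluated at $x\ge s+t$. For an induced subgraph $\Gamma'$ and a vertex $v$ of it,
\[
m(\Gamma')=x\,m(\Gamma'-v)-\sum_{\text{edges }vw}m(\Gamma'-v-w).
\]
Induction as in \cite{HL} gives $m(\Gamma')>0$, together with the following bounds on $m(\Gamma'-v)/m(\Gamma')$. It is at most $1/t$ for a row of degree below $d_r$, and at most $1/s$ for a column of degree below $d_c$. At full degree these bounds are multiplied by $st/(st-1)$.

Deleting the vertices of a cycle $C$ in cyclic order therefore multiplies $m$ by at most $\frac{st}{st-1}(st)^{-|C|/2}$. In the expansion of the determinant, every cycle that uses a signed edge averages to zero. Thus
\[
\Ex\det(xI-A)=\sum_{\mathcal C}(-2)^{|\mathcal C|}\,m(\Gamma-\mathcal C),
\]
where $\mathcal C$ ranges over the sets of vertex-disjoint cycles of $F$. Since $st\ge\sqrt2$, we have $2st/(st-1)<6.9$. By \eqref{eq:cyc}, the nonempty sets contribute at most $(e^{0.69}-1)\,m(\Gamma)<m(\Gamma)$ in absolute value.
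\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pres}]
Complete $F$ to a biregular graph by an arbitrary set $\E'$ of new edges, and form $P_r$ and $P_c$. The set $\E'$ is nonempty, by Lemma \ref{lem:sign} and the inequality $\mu<\sqrt{d_rd_c}$. Choose an orthonormal basis $f_1,f_2,\dots$ of $\R^{\E'}$ with $f_1$ constant. We use four groups acting on $\R^{\E'}$:
\begin{itemize}
\item $\mathfrak S$ and $\mathfrak B$, the permutations and the signed permutations of $\E'$;
\item $\mathfrak B'$, the signed permutations of the $f_i$, and its subgroup $\mathfrak B''$ fixing $f_1$.
\end{itemize}
For $O\in\mathfrak B$, the matrix $P_r+OP_cO^\top$ belongs to the completion of $F$ in which the column ends of the new edges have been permuted and the new edges signed. Put $y_0=1+\mu/\sqrt{d_rd_c}$. By \eqref{eq:edge} and Lemma \ref{lem:sign}, the polynomial $\Ex_{O\in\mathfrak B}\,\chi(P_r+OP_cO^\top)$ is positive on $[y_0,\infty)$.

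For symmetric $X$, define $\psi[X]=\Ex_{O\in\mathfrak S}\,\chi(X+OP_cO^\top)$. By Lemma \ref{lem:quad} we may replace $\mathfrak S$ by $\mathfrak B''$ here. Hence $\psi[X]$ is unchanged when $X$ is conjugated by an element of $\mathfrak B''$. Moreover,
\[
\Ex_{O'\in\mathfrak B'}\,\psi[O'P_rO'^\top]=\Ex_{O\in\mathfrak B'}\,\chi(P_r+OP_cO^\top)=\Ex_{O\in\mathfrak B}\,\chi(P_r+OP_cO^\top),
\]
again by Lemma \ref{lem:quad}. By Theorem \ref{thm:int}(b), some $O'\in\mathfrak B'$ satisfies $\lambda_1(\psi[O'P_rO'^\top])<y_0$.

Let $R\in\mathfrak B'$ be the reflection that exchanges $f_1$ and $O'^{-1}f_1$, or $R=I$ if these vectors coincide. Then $O'R\in\mathfrak B''$, and so $\lambda_1(\psi[RP_rR])<y_0$. The matrix $P_r-RP_rR$ has rank at most two and trace zero, so it has the form $uu^\top-vv^\top$. Theorem \ref{thm:int}(c) gives $\lambda_2(\psi[P_r])<y_0$. By Theorem \ref{thm:int}(b), there is a permutation $O\in\mathfrak S$ for which $P_r+OP_cO^\top$ has second eigenvalue below $y_0$. The corresponding completion of $F$ has $\s_2<\mu$.
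\end{proof}

\section{Repair of Nearly Ramanujan Graphs}\label{sec:repair}

\subsection{Problem Statement and Main Theorem}

From now on $d\ge3$ and $2\sqrt{d-1}\le\lambda<d$. Define $b$ by
\begin{equation}\label{eq:b}
\lambda=b+\frac{d-1}{b},\qquad 1<b\le\sqrt{d-1}.
\end{equation}

\begin{definition}
Consider all sequences of simple $d$-regular bipartite graphs $G$ with few short cycles and $\s_2(G)\le\lambda+o(1)$. Let $\kappa(d,\lambda)$ be the largest $\kappa$ such that, along every such sequence, some $d$-regular Ramanujan bigraph on the same rows and columns contains $(\kappa-o(1))n$ edges of $G$.
\end{definition}

Thus $\kappa$ is the number of edges that can be kept at an average vertex. When $\lambda=2\sqrt{d-1}$, the condition on short cycles is automatic by Theorem \ref{thm:agv}, and $b=\sqrt{d-1}$.

\begin{theorem}\label{thm:main}
We have
\[
b+\frac{b}{\lceil b\rceil}\le\kappa(d,\lambda)\le b+1 .
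\]
\end{theorem}

\begin{corollary}
For every $d\ge3$ there are nearly Ramanujan graphs that cannot be made Ramanujan without relocating a fraction $(d-1-\sqrt{d-1})/d-o(1)$ of their edges. If $d-1$ is a square, this fraction is, up to $o(1)$, always sufficient.
\end{corollary}

Some values are shown in Table \ref{tab}.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$d$ & 3 & 4 & 5 & 7 & 10 & 101\\
\hline
Sometimes necessary & 0.195 & 0.316 & 2/5 & 0.507 & 3/5 & 90/101\\
Always sufficient & 0.293 & 0.351 & 2/5 & 0.534 & 3/5 & 90/101\\
\hline
\end{tabular}
\caption{The fraction of the edges of a nearly Ramanujan graph that has to be relocated}
\label{tab}
\end{table}

\subsection{Choice of the Edges to Be Kept}

We prove the lower bound by finding a large subgraph that satisfies \eqref{eq:cyc}. Random sparsification was used to remove the short cycles of an expander in \cite{BFK}. Independent sampling alone would lose almost one edge at each vertex, so we first pass to an almost regular subgraph.

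\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Put $k=\lceil b\rceil\le d-1$, and fix $\eta>0$ and $0<p<b/k$. Constants $C$ below do not depend on $n$ or $\ell$.

\emph{Step 1: A local rule.} Give the vertices of the $d$-regular tree independent uniform labels. By \cite{LN}, a regular tree of degree at least three has a perfect matching that is a measurable, automorphism-equivariant function of such labels. By removing matchings repeatedly, and taking a complement if necessary, we get a $(k+1)$-regular spanning subgraph of the same kind.

Approximate this function by an equivariant function of bounded range, and then discard the edges at vertices of degree above $k+1$. The result is an equivariant rule which, for some $r\ge1$, decides each edge from the labels within distance $r$ of it. It gives maximum degree at most $k+1$, and it selects each edge with probability at least $(k+1-\eta)/d$.

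Of the $d(d-1)^{T-1}$ paths of length $T$ from a vertex, at most $(k+1)k^{T-1}$ are selected. By symmetry, a given one is selected with probability at most $(k/(d-1))^{T-1}$. Put $R=2r$, and fix $T$ so large that
\[
\beta:=p\Big(\frac{k}{d-1}\Big)^{(T-1)/(T+R+1)}<\frac{b}{d-1}.
\]
Fix $\theta>(d-1)/b$ with $\beta\theta<1$. Note that $\theta>\sqrt{d-1}$.

Label the vertices of $G$ independently. Apply the rule to each edge whose $(T+r)$-neighborhood induces a tree, and discard the remaining $o(n)$ edges. Call the result $F_0$. Form $F_1$ by keeping each edge of $F_0$ independently with probability $p$. The expected number of edges of $F_1$ is at least $p(k+1-\eta)n-o(n)$.

\emph{Step 2: Hooks.} Call a path $v_0\cdots v_\ell$ in $G$ \emph{straight} if $\operatorname{dist}(v_i,v_j)=|i-j|$ whenever $\operatorname{dist}(v_i,v_j)\le R$. A \emph{hook} is a path that is not straight, but whose proper subpaths are all straight. A cycle with one edge removed is not straight, so every cycle contains a hook.

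In a straight path, segments separated by $R+1$ steps are at distance more than $2r$, and so they depend on disjoint sets of labels. Apply this to segments of length $T$ among the first $\ell-1$ edges of a hook of length $\ell$. It follows that the hook lies in $F_1$ with probability at most $C\beta^\ell$.

The ends of such a hook are joined by a geodesic of length at most $R$ and less than $\ell$. This geodesic avoids the interior of the hook, since passing through $v_i$ would force its length to be $i+(\ell-i)$. So the hook extends to a cycle of length at most $\ell+R$.

Let $h_\ell$ be the number of hooks of length $\ell$ in $G$. Then $h_\ell=o(n)$ for fixed $\ell$. Also $h_\ell\le\sum_{j=1}^R\tr N^{\ell+j}$, where $N$ is the nonbacktracking matrix of $G$. By the Ihara--Bass formula, the eigenvalues of $N$ are $\pm1$ and the roots of $z^2-\nu z+d-1$, as $\nu$ ranges over the eigenvalues of $G$. For large $n$, all of them except $\pm(d-1)$ have modulus at most $\theta$. Therefore $h_\ell\le C((d-1)^\ell+n\theta^\ell)$. With $\ell_0=2\log_{d-1}n$, this gives
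\begin{equation}\label{eq:hooks}
h_\ell\le Cn\theta^\ell\quad(\ell\le\ell_0),\qquad
h_\ell\,(d-1)^{-\ell/2}\le C\theta^\ell\quad(\ell>\ell_0).
\end{equation}

\emph{Step 3: Deletion.} Form $F$ from $F_1$ by deleting one edge from each hook of length at most $\ell_0$ that lies in $F_1$. The expected number of deletions is at most $C\sum_{\ell\le\ell_0}h_\ell\beta^\ell$. This is $o(n)$, by \eqref{eq:hooks} and dominated convergence.

Every cycle of $F$ consists of a hook of length $\ell>\ell_0$, followed by $j\ge1$ further edges. Given $F_0$ and the hook, there are at most $k^j$ choices for these edges, and each choice survives in $F_1$ with probability $p^j$. Since $kp<\sqrt{d-1}$,
\[
\Ex\sum_{\text{cycles }Z\text{ of }F}(d-1)^{-|Z|/2}\le C\sum_{\ell>\ell_0}(\beta\theta)^\ell\sum_{j\ge1}\Big(\frac{kp}{\sqrt{d-1}}\Big)^j=o(1).
\]
So \eqref{eq:cyc} holds with probability $1-o(1)$. As $F$ never has more than $dn$ edges, some outcome satisfies \eqref{eq:cyc} and has at least $p(k+1-\eta)n-o(n)$ edges. Apply Theorem \ref{thm:pres}, and then let $\eta\to0$ and $p\to b/k$.
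\end{proof}

\section{Nearly Ramanujan Graphs That Are Far from Ramanujan}\label{sec:far}

\begin{theorem}\label{thm:far}
Let $d,\lambda,b$ be as in \eqref{eq:b}, and let $\epsilon>0$. There are a constant $K$ and arbitrarily large simple $d$-regular bipartite graphs $G$ such that
\begin{enumerate}
\item $\s_2(G)\le\lambda+\epsilon$, and the girth of $G$ exceeds $1/\epsilon$;
\item every set of at least $(b+1+\epsilon)n$ edges of $G$ contains at least $n/K$ vertex-disjoint cycles of length at most $K$.
\end{enumerate}
\end{theorem}

By Theorem \ref{thm:agv}, once $n$ is large in terms of $K$, no $d$-regular Ramanujan graph on $2n$ vertices has $n/K$ cycles of length at most $K$. This is so whether or not that graph is simple or bipartite. Hence it shares fewer than $(b+1+\epsilon)n$ edges with $G$. Letting $\epsilon\to0$ slowly proves the upper bound in Theorem \ref{thm:main}.

The plan is to build $G$ together with a random subgraph that has two properties. It looks locally like independent percolation with parameter almost $1/b$, and yet all of its components are bounded. On an edge set of average degree above $b+1$ this percolation is supercritical, so the bounded components must contain cycles. We first arrange both properties in a graph of large degree $D$, and then split its vertices to reach degree $d$.

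\subsection{Covers with Many Bounded Subgraphs}

We use two known results.

\begin{theorem}\label{thm:ko}
(See \cite{KO}.) For every $j\ge3$ and $\gamma>0$, there are arbitrarily large pure $j$-partite simplicial complexes of dimension $j-1$ and bounded degree with the following property. In every link of dimension at least one, including the complex itself, the random walk on the $1$-skeleton has second largest eigenvalue at most $\gamma$. Here an edge is weighted by the number of top faces containing it.
\end{theorem}

\begin{theorem}\label{thm:ks}
(See \cite[Sections 4 and 5]{MSS2}.) Let $v_i$ be independent random vectors of finite support, with $\sum_i\Ex\,v_iv_i^\top=DI$ and $\|v_i\|^2\le2$. Then $\Ex\,\chi(\sum_iv_iv_i^\top)$ is real-rooted, and its largest root is at most $(\sqrt D+\sqrt2)^2$.
\end{theorem}

\begin{lemma}\label{lem:cover}
Let $H$ be a simple $D$-regular bipartite graph with $\s_2(H)\le\rho D$, where $1/D\le\rho<1$. Let $\Omega$ be the family of edge sets of $H$ of maximum degree at most $\rho D$. There are a constant $K_0$ and arbitrarily large covers $Y$ of $H$ such that
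\[
\s_2(Y)\le\rho D+2\sqrt{2D}+3,
\]
and such that, for each $\omega\in\Omega$, the edges of $Y$ above $\omega$ form components with at most $K_0$ vertices.
\end{lemma}

\begin{proof}
Apply Theorem \ref{thm:ko} with $j=|\Omega|$ and a small $\gamma$, and index the parts by $\Omega$. Let $X$ be the set of top faces $x=(x_\omega)_{\omega\in\Omega}$, with the uniform measure. For $S\subseteq\Omega$, let $E_S$ be the conditional expectation on $\R^X$ given $(x_\omega)_{\omega\in S}$. Then
\begin{equation}\label{eq:prod}
\|E_SE_T-E_{S\cap T}\|\le|S\setminus T|\,|T\setminus S|\,j\gamma .
\end{equation}
This estimate is known \cite{DD,GLL}, and we recall the argument. It is trivial if one set contains the other. Suppose that both differences are singletons. In the link of a face of type $S\cap T$, test the eigenvalue bound on a function that is supported on the two parts concerned and has mean zero on each. This shows that functions of those two coordinates have conditional correlation at most $j\gamma$, which is \eqref{eq:prod}. If $|T\setminus S|\ge2$, take $\omega\in T\setminus S$, write $E_SE_T=E_SE_{S\cup\{\omega\}}E_T$, and apply the inductive bound twice. The remaining case follows by transposition.

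For an edge $e=uv$ of $H$, let $S_e=\{\omega:e\in\omega\}$, and partition $X$ into classes according to the coordinates in $S_e$. The graph $Y$ has vertex set $\V(H)\times X$. For each $e=uv$ and each class $X'$ of its partition, we place a perfect matching between $\{u\}\times X'$ and $\{v\}\times X'$. An edge above $\omega$ preserves the coordinate $x_\omega$. As the complex has bounded degree, the assertion about components holds for every choice of the matchings.

Let $B$ be the biadjacency matrix of $Y$, and let $\bar B$ be its mean when the matchings are independent and uniform. The block of $\bar B$ at $e$ is $E_{S_e}$. Put $Z_T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}E_S$, so that $E_S=\sum_{T\subseteq S}Z_T$. By \eqref{eq:prod}, $Z_T^2=Z_T+O(\gamma)$ and $Z_TZ_{T'}=O(\gamma)$ for $T\ne T'$, with constants that depend only on $H$.

Let the superscript $\circ$ denote subtraction of the average entry from every entry. Then
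\[
\bar B^\circ=\sum_{T\subseteq\Omega}B_T\otimes Z_T .
\]
Here $B_\emptyset$ is the biadjacency matrix of $H$ with its average entry subtracted, and $B_T$ for $T\neq\emptyset$ is the biadjacency matrix of $\bigcap_{\omega\in T}\omega$. Each $B_T$ has norm at most $\rho D$. Therefore
\[
\|\bar B^\circ\|^2\le(\rho D)^2\Big\|\sum_TZ_T^2\Big\|+O(\gamma)\le(\rho D)^2+O(\gamma).
\]
Fix $\gamma$ so that $\|\bar B^\circ\|\le\rho D+1$. Since $\s_2(Y)=\|B^\circ\|$, it remains to find matchings with $\|B-\bar B\|\le2\sqrt{2D}+2$.

Let $\Delta$ be the adjacency matrix of $Y$ minus its mean, so that its largest eigenvalue is $\|B-\bar B\|$. Each matching is obtained from a fixed one by a uniform permutation of $\{u\}\times X'$. By Lemma \ref{lem:quad}, $\Ex\,\chi(\Delta)$ is unchanged if we instead pair, at random, orthonormal bases of the zero-sum vectors on the two sides, and attach random signs.

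Condition on these pairings. Then $\Delta=\sum\pm(fh^\top+hf^\top)$, summed over the pairs $(f,h)$. Let $\zeta$ range over the normalized indicator vectors of the two sides of all the matchings. Since $\sum(ff^\top+hh^\top)+\sum\zeta\zeta^\top=DI$,
\[
DI+\Delta=\sum(f\pm h)(f\pm h)^\top+\sum\zeta\zeta^\top .
\]
By Theorem \ref{thm:ks}, the conditional expectation of $\chi(\Delta)$ is positive beyond $2\sqrt{2D}+2$. Hence so is $\Ex\,\chi(\Delta)$, and Theorem \ref{thm:int}(b) supplies the matchings.
\end{proof}

\subsection{Splitting of Vertices}

Suppose that $d$ divides $D$. A \textbf{splitting} of a $D$-regular graph is obtained by partitioning the edges at each vertex into sets of size $d$, and giving each set its own copy of the vertex.

\begin{lemma}\label{lem:split}
Let $0<\rho<1/b$ and $\epsilon>0$. If $D$ is a sufficiently large multiple of $d$, then every $D$-regular bipartite graph $Y$ with $\s_2(Y)\le\rho D$ has a splitting $G$ with $\s_2(G)\le\lambda+\epsilon$.
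\end{lemma}

It is essential that $D$ does not depend on the size of $Y$. The proof combines two tools of Marcus, Spielman and Srivastava, which we now recall.

A real polynomial $f$ is \textbf{stable} if it has no zero with all variables in the open upper half-plane. A point $z$ is \textbf{above its roots} if $f(z')>0$ whenever $z'\ge z$ coordinatewise. Put $\Phi_f^i=\partial_if/f$. We use the following facts from \cite[Sections 3 and 5]{MSS2}.
\begin{itemize}
\item If $W$ is symmetric and $A_i\succeq0$, then $\det(W+\sum z_iA_i)$ is stable or zero.
\item The class of stable or zero polynomials is closed under real specialization of a variable, and under $1-t\partial_i$ for $t>0$.
\item Above the roots of a stable $f$, each $\Phi^i_f$ is nonnegative, and is nonincreasing and convex in each variable.
\end{itemize}

For univariate polynomials of degree at most $\ell$, put
\[
(g\boxplus q)(u)=\frac1{\ell!}\sum_{j=0}^\ell g^{(j)}(u)\,q^{(\ell-j)}(0).
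\]
For $w>0$, let $\K_g(w)$ be the largest solution of $g'/g=\ell w$. If $g$ and $q$ are real-rooted of degree $\ell$, then so is $g\boxplus q$, and by \cite{MSSf} (see \cite[Theorem 2.7]{MSS4}),
\begin{equation}\label{eq:free}
\K_{g\boxplus q}(w)\le\K_g(w)+\K_q(w)-1/w .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:split}]
\emph{Step 1: The expected polynomial.} We work in the edge space of $Y$. Let $\ell=D-1$, and let $\Pi_y$ be the projection onto the zero-sum vectors on the edges at $y$. Put $M=\sum_y\xi_y\xi_y^\top$, so that $\sum_y\Pi_y=2I-M$. Obtain $M_0$ from $M$ by changing the eigenvalue of the constant vector from $2$ to $0$. By \eqref{eq:edge}, $0\preceq M_0\preceq(1+\rho)I$.

In a splitting $G$, the copies of $y$ contribute $\xi_y\xi_y^\top+Q_y$ to $P_r+P_c$, where $Q_y\preceq\Pi_y$ is a projection of rank $k=D/d-1$. Hence $1+\s_2(G)/d$ is the largest eigenvalue of $M_0+\sum_yQ_y$. Choose the partitions independently and uniformly.

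By Lemma \ref{lem:quad}, in an expected determinant $Q_y$ may be replaced by the projection onto a uniform $k$-subset of an orthonormal basis of the range of $\Pi_y$. The determinant is affine in each rank-one term. So, for any symmetric $W$,
\[
\Ex\det(W-Q_y)=\sum_j(-1)^j\frac{\binom kj}{\binom\ell j}\,[u^j]\det(W+u\Pi_y).
\]
The right side is $\T\det(W+u\Pi_y)$, where
\[
\T g=(g\boxplus q)(0),\qquad q(u)=(u-1)^ku^{\ell-k}.
\]
Writing $\T_y$ for $\T$ acting in the variable $z_y$, we obtain
\begin{equation}\label{eq:exp}
\Ex\det\Big(xI-M_0-\sum_yQ_y\Big)=\Big(\prod_y\T_y\Big)\det\Big(xI-M_0+\sum_yz_y\Pi_y\Big).
\end{equation}

\emph{Step 2: One variable.} Define
\[
a=\frac{(d-1)(b+1)}{db}>1,\qquad r=\frac{b+1}{d},\qquad w=\frac1{d(a-1)}+\frac{d-1}{da}.
\]
Direct calculation gives
\begin{equation}\label{eq:par}
1/w=a-r=(1+1/b)(1-r),\qquad 2r+1/w=1+\lambda/d .
\end{equation}
Since $k/\ell\le1/d$, we have $\K_q(w)\le a$. We claim the following.

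\smallskip
\noindent$(*)$ \emph{If $g$ is real-rooted of degree at most $\ell$, positive on $[-r,\infty)$, and satisfies $g'(-r)/g(-r)<\ell w$, then $\T g>0$.}
\smallskip

If $\deg g=\ell$, then \eqref{eq:free} gives $\K_{g\boxplus q}(w)\le-r+a-1/w=0$. So all roots of $g\boxplus q$ are at most $-1/(\ell w)$. For smaller degree, the same bound follows by applying this to $g(u)(1+\delta u)^{\ell-\deg g}$ and letting $\delta\downarrow0$. As $g\boxplus q$ has the same leading term as $g$, this proves $(*)$.

\emph{Step 3: An invariant.} Put $\eta=\epsilon/(3d)$. Let $z^0$ be the point with all coordinates equal to $-r-\eta$. Call $f$ \emph{good} if it is stable of degree at most $\ell$ in each variable, $z^0$ is above its roots, and $\Phi^y_f(z^0)<\ell w-1/\eta$ for each of its variables $z_y$. We show that $\T_yf$ is good whenever $f$ is.

Fix the variables other than $z_y$ at any values that are at least $-r-\eta$. By monotonicity, the resulting polynomial in $z_y$ satisfies $(*)$. Hence $z^0$ is above the roots of $\T_yf$.

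Next, $(g\boxplus q)(u)$ is the polarization of $g$ evaluated at the points $u-\alpha$, where $\alpha$ ranges over the roots of $q$. By the Grace--Walsh--Szeg\H{o} theorem, convolution with $q$ in one variable preserves stability. Thus $\T_yf$ is stable.

Finally, let $y'\ne y$, and take any $t>0$ with $t\,\Phi_f^{y'}(z^0)<1$. Restrict $f-t\partial_{y'}f$ to the line through $z^0$ in the direction of $z_y$. The restriction is real-rooted and equals $fh$, where $h=1-t\Phi_f^{y'}$ is positive and concave on $[-r-\eta,\infty)$. These two properties give $h'(-r)/h(-r)\le1/\eta$. So the restriction satisfies $(*)$, which means that
\[
(\T_yf)(z^0)>t\,(\partial_{y'}\T_yf)(z^0).
\]
As this holds for every such $t$, we get $\Phi^{y'}_{\T_yf}(z^0)\le\Phi^{y'}_f(z^0)$. Thus $\T_yf$ is good.

\emph{Step 4: The initial polynomial.} Let $x\ge1+\lambda/d+3\eta$, and let $f$ be the determinant on the right of \eqref{eq:exp}. Put $c=1/w+\eta$. By \eqref{eq:par} and $M\succeq M_0$, its matrix at $z^0$ satisfies
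\[
W:=xI-M_0-(r+\eta)(2I-M)\succeq cI-(1-r)M_0\succeq c\Big(I-\frac{M_0}{1+1/b}\Big)\succ0 .
\]
Consequently $W^{-1}\preceq c^{-1}\big(I+M_0/(1/b-\rho)\big)$. The diagonal entries of $M$ equal $2/D$, so $\tr(\Pi_yM_0)\le2$. Therefore
\[
\Phi_f^y(z^0)=\tr(\Pi_yW^{-1})\le\frac1c\Big(\ell+\frac{2}{1/b-\rho}\Big).
\]
Since $1/c<w$, this is below $\ell w-1/\eta$ once $D$ is large in terms of $d,b,\rho,\epsilon$. So $f$ is good, and Step 3 shows that \eqref{eq:exp} is positive for all $x\ge1+(\lambda+\epsilon)/d$. Theorem \ref{thm:int}(b) gives the required splitting.
\end{proof}

\subsection{Cycles Forced by Percolation}

For a graph $F$ on $2n$ vertices, let $C(v)$ be the component of $v$, and define
\begin{equation}\label{eq:theta}
\Theta_L(F)=\sum_v\Big(\frac{\deg v}{2}-1+\frac1{\min\{|C(v)|,L\}}\Big).
\end{equation}
The term at $v$ depends only on the ball of radius $L$ about $v$. Equivalently, $\Theta_L(F)=|\E(F)|-2n+\sum_C\max\{1,|C|/L\}$, summed over the components. Two consequences follow.
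\begin{itemize}
\item The cycle space of $F$ has dimension at least $\Theta_L(F)-2n/L$.
\item Adding an edge increases $\Theta_L$ by an amount in $[0,1]$. The increase is $1$ if both ends were already in components of size at least $L$.
\end{itemize}
Let $F_p$ be obtained by keeping each edge of $F$ independently with probability $p$.

\begin{lemma}\label{lem:perc}
Let $0<p<1$ and $\kappa>1+1/p$. There is a constant $c=c(d,p,\kappa)>0$ such that, for every $L$, the following holds. If $F$ has $2n$ vertices, at least $\kappa n$ edges, maximum degree at most $d$, and girth above $2L+2$, then $\Ex\,\Theta_L(F_p)\ge cn$.
\end{lemma}

\begin{proof}
Choose $p_1<p$ and $\kappa_1<\kappa$ with $p_1(\kappa_1-1)>1$. Then choose $c_0\in(0,1)$ with $1-e^{-p_1(\kappa_1-1)c_0}\ge c_0$. Fix $s\in[p_1,p]$. On the oriented edges of a subgraph $F'$ of $F$, consider the monotone recursion
\[
\pi_{uv}\leftarrow1-\prod_{w\sim v,\ w\ne u}(1-s\,\pi_{vw}).
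\]
Started from the all-ones vector, it decreases to its largest fixed point $\pi(F')$. This fixed point is monotone in $F'$.

We claim that if $F'$ has at least $\kappa_1n$ edges, then some edge has $\pi(F')\ge c_1:=p_1(1-p)c_0/d$ in both orientations. Since $\kappa_1>2$, the $2$-core of $F'$ has average degree at least $\kappa_1$. By \cite{AHL}, the nonbacktracking matrix of $F'$ therefore has spectral radius at least $\kappa_1-1$. Let $\phi\ge0$ be a Perron vector with largest entry $1$. The recursion maps $c_0\phi$ to a vector that is entrywise at least
\[
1-e^{-p_1(\kappa_1-1)c_0\phi}\ge c_0\phi .
\]
So the largest entry $\pi_{uv}$ of $\pi(F')$ is at least $c_0$. Now $\pi_{uv}\le s\sum_w\pi_{vw}$, and each $\pi_{vw}$ is at most $\pi_{uv}$. Hence two neighbors $w,w'$ of $v$ satisfy $\pi_{vw},\pi_{vw'}\ge(1-p)c_0/d$. As $\pi_{wv}\ge s\,\pi_{vw'}$, the edge $vw$ proves the claim.

It follows that at least $(\kappa-\kappa_1)n$ edges have $\pi(F)\ge c_1$ in both orientations. Otherwise we could delete all such edges and apply the claim to the rest, contradicting monotonicity.

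By the girth assumption, the $L$-th iterate at $uv$ is the probability that $F_s$ contains a path of length $L$ from $v$ that avoids the edge $uv$. The events for $uv$ and $vu$ are independent. Russo's formula now gives
\[
\frac{d}{ds}\,\Ex\,\Theta_L(F_s)\ge\sum_{\text{edges }uv}\pi_{uv}\pi_{vu}\ge c_1^2(\kappa-\kappa_1)n .
\]
Since $\Theta_L\ge0$, integration over $[p_1,p]$ completes the proof.
\end{proof}

\subsection{Completion of the Construction}

\begin{proof}[Proof of Theorem \ref{thm:far}]
Put $\kappa=b+1+\epsilon$, and choose $p<\rho<\rho'<1/b$ with $\kappa>1+1/p$. Take $c$ from Lemma \ref{lem:perc}, and fix an integer $L\ge\max\{8/c,1/\epsilon\}$.

Let $D$ be a large multiple of $d$ with $D-1$ prime. By \cite{Mor}, there is a $D$-regular bipartite Ramanujan graph $H$ of girth above $2L+2$. For large $D$ it has $\s_2(H)\le\rho D$, and Lemma \ref{lem:cover} gives arbitrarily large covers $Y$ with $\s_2(Y)\le\rho'D$. Lemma \ref{lem:split} gives a splitting $G$ of $Y$ with $\s_2(G)\le\lambda+\epsilon$. The map $G\to H$ is injective on the edges at each vertex. Hence $G$ has girth above $2L+2$, and the map is injective on every ball of radius $L$. This proves the first assertion.

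Let $F$ be a spanning subgraph of $G$ with at least $\kappa n$ edges. For a set $\omega$ of edges of $H$, let $F^\omega$ consist of the edges of $F$ that lie above $\omega$. Let $\omega_0$ contain each edge of $H$ independently with probability $p$. In each ball of radius $L$, the graph $F^{\omega_0}$ has the same distribution as $F_p$. By \eqref{eq:theta} and Lemma \ref{lem:perc}, $\Ex\,\Theta_L(F^{\omega_0})\ge cn$.

Obtain $\omega\in\Omega$ from $\omega_0$ by deleting all edges at vertices of degree above $\rho D$. Since $p<\rho$, we may assume $D$ so large that each edge is deleted with probability at most $c/(4d)$. Then $\Ex\,\Theta_L(F^\omega)\ge3cn/4$. So, for some $\omega\in\Omega$, the cycle space of $F^\omega$ has dimension at least $3cn/4-2n/L\ge cn/2$.

By Lemma \ref{lem:cover}, each component of $F^\omega$ has at most $K_0D$ edges. Therefore at least $cn/(2K_0D)$ components contain a cycle, and these cycles have length at most $K_0D$. None of $c$, $K_0$ and $D$ depends on $n$, so the second assertion follows.
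\end{proof}

\section{Conclusions}\label{sec:conc}

A graph can satisfy the Ramanujan bound up to an arbitrarily small error and still have only about $\sqrt d$ of its $d$ edges per vertex in common with any Ramanujan graph. In the worst case, the number of edges that can be kept at an average vertex is $1+\sqrt{d-1}$ when $d-1$ is a square. In every other degree it is within $1/\sqrt{d-1}$ of that value. Consequently, no procedure that changes a small fraction of the edges can turn all nearly Ramanujan graphs into Ramanujan graphs.

Three questions are left open. The first is the exact value of $\kappa(d,\lambda)$ when $b$ is not an integer. The second concerns multiple edges. The graphs of Theorem \ref{thm:far} are simple, and the upper bound holds for every kind of repair, but we have not shown that the completion in Theorem \ref{thm:pres} can be taken to be simple. The third concerns the rate. In our examples $\s_2-2\sqrt{d-1}$ tends to zero very slowly, and we do not know how fast it must decay before $o(n)$ relocations always suffice.

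\end{document}
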